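\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mf}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{On Causal Bounds for Structural Causal Bandits:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from related environments can bound the expected reward of an action even when they do not determine it. The \textit{causal bounds} theorem of Park and Lee gives such bounds in closed form for arbitrary causal diagrams and combinations of sources. Its proof imports the theory of c-factors and derives each side of the bound by a separate counterfactual calculation. In this paper, we prove the full theorem from the definition of a structural causal model. A c-factor is the probability that a list of structural equations holds. Lengthening the list lowers this probability, and the loss at one value is at most the total loss. These two observations give the two bounds, with no counterfactual calculus and no case analysis. We also give short proofs of the accompanying dominance and regret guarantees.
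\end{abstract}

\section{Introduction}
In a multi-armed bandit, an agent learns which action is best by trying actions and paying for its mistakes \citep{auer2002,lattimore2020}. In a \textit{structural causal bandit} \citep{lee2018,lee2019}, the actions are interventions on a system whose causal diagram is known. Records from other environments can then replace some of the trials, provided those environments share mechanisms with the one in which the agent acts \citep{bareinboim2016,zhang2017,bellot2023}.

\citet{park2025} developed this idea for arbitrary collections of observational and experimental sources. Their main result, Theorem~2 of that paper, encloses the expected reward of an action in an explicit interval. Their algorithm uses these intervals to discard actions and to clip confidence bounds. We give a simpler proof of that theorem, whose mechanism is already visible with three variables.

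\paragraph{Example. (Two clinics)}
A drug $X$ affects recovery $Y$ through a blood marker $W$, and all three are binary. The diagram is $X\to W\to Y$, with hidden confounding $X\leftrightarrow W$ and $W\leftrightarrow Y$. A target clinic wants the recovery rate under $do(X=1)$. It holds records from a source clinic that differs only in its prescribing rule:
\[
\begin{array}{c|cccc}
(w,y)&(0,0)&(0,1)&(1,0)&(1,1)\\\hline
P^1(X=1,w,y)&0.3&0.1&0.1&0.3
\end{array}
\]
Each entry is the probability that the equations of $X$, $W$ and $Y$ all hold at $(1,w,y)$. The target probability $P^\ast_{X=1}(w,y)$ asks only for the last two equations, so it is at least as large. The four target probabilities sum to $1$ and the four entries sum to $0.8$, so no target probability exceeds its entry by more than $0.2$. Adding the two cells with $y=1$ places the recovery rate in $[0.4,0.8]$. This is exactly the interval given by the general theorem.

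\paragraph{Contributions.}
(1) We show that this reasoning proves the causal bounds theorem for every diagram and any number of sources (Thm.~\ref{thm:causal}). The proof is given in full in Sec.~\ref{sec:transport} and invokes no outside result. (2) We treat transportable and non-transportable factors by one formula, and we drop the requirement that the bounding sets be ancestral c-components. (3) We complete the path to the bandit guarantee with direct proofs of the dominance theorem (Thm.~\ref{thm:dominance}) and the regret bound (Prop.~\ref{prop:regret}). The bounds are those of Park and Lee, and the elementary ideas we use have precedents, which are credited in App.~\ref{app:related}.

\section{Preliminaries}
Capital letters denote variables, lowercase letters their values, and boldface sets of either. The domain of $\mf X$ is $\Omega_{\mf X}$. Once a full assignment $\mf v$ is given, $\mf c$ denotes its restriction to $\mf C$. The sum $\sum_{\mf c}$ varies these coordinates and leaves the others fixed.

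\paragraph{Structural Causal Model.}
A \textit{structural causal model} (SCM) \citep{pearl2000} consists of exogenous variables $\mf U$ with law $P$, finitely many endogenous variables $\mf V$, and an acyclic system of equations $V\gets f_V(\mf{PA}_V,\mf U_V)$. Here $\mf{PA}_V\subseteq\mf V$ and $\mf U_V\subseteq\mf U$, and we put $\mf U_{\mf C}=\bigcup_{V\in\mf C}\mf U_V$. The intervention $do(\mf x)$ sets $\mf X$ to $\mf x$ and evaluates the remaining equations in topological order. The resulting law is $P_{\mf x}$. The \textit{c-factor} of any $\mf C\subseteq\mf V$ is
\[
Q[\mf C](\mf v)=P_{\mf v\setminus\mf c}(\mf c),\qquad\text{so that}\qquad\sum_{\mf c}Q[\mf C]=1 .
\]
Endogenous domains are finite and exogenous domains are arbitrary. Thm.~\ref{thm:causal} and its proof hold verbatim for countable endogenous domains.

\paragraph{Graphical notations.}
The causal diagram $\mc G$ has an arrow into $V$ from each of its parents $\mf{PA}_V$. Its bidirected edges have their usual meaning:
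\begin{itemize}
\item[(A1)] If no bidirected edge joins the disjoint sets $\mf A$ and $\mf B$, then $\mf U_{\mf A}$ and $\mf U_{\mf B}$ are independent.
\end{itemize}
We write $\mc G[\mf A]$ for the subgraph induced by $\mf A$. Its \textit{c-components} are its connected components with respect to bidirected edges. Every variable counts as its own ancestor.

\section{Bandits with Source Environments}
The agent acts in a target SCM and has data from source SCMs $1,\dots,n$, all compatible with $\mc G$. Superscripts $\ast$ and $i$ indicate the environment. Source $i$ supplies the distributions $P^i_{\mf z}$ for the sets $\mf Z$ in a family $\mathbb Z^i$. It may differ from the target on a known set $\Delta^i\subseteq\mf V$, namely the variables marked in its selection diagram:
\begin{itemize}
\item[(A2)] If $\mf C\cap\Delta^i=\emptyset$, then the functions $(f_V)_{V\in\mf C}$ and the law of $\mf U_{\mf C}$ are the same in source $i$ and in the target.
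\end{itemize}
The reward $Y\in\mf V$ is nonnegative. These conventions are also needed in \citet{park2025}; see App.~\ref{app:discussion}.

For a set $\mf N$ of non-manipulable variables, let $\mc A_{\mf N}$ be the set of all actions $\mf x\in\Omega_{\mf X}$ with $\mf X\subseteq\mf V\setminus(\mf N\cup\{Y\})$. Write $\mu_{\mf x}=\mathbb E_{P^\ast_{\mf x}}Y$. The agent faces a constraint $\mf N^\ast$, so the best mean available to it is $\mu^\star=\max_{\mf x\in\mc A_{\mf N^\ast}}\mu_{\mf x}$. If it plays $\mf x$ in $N_T(\mf x)$ of the first $T$ rounds, its regret is $R_T=\sum_{\mf x}\Delta_{\mf x}\,\mathbb E N_T(\mf x)$, where $\Delta_{\mf x}=\mu^\star-\mu_{\mf x}$.

\subsection{Dominance between Constraints}
Theorem~1 of \citet{park2025} compares optimal rewards under different constraints, and is proved there through minimal intervention sets and latent projections. It is contained in the following statement, in which $\mf w$ may be any admissible action.

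\begin{theorem}[Dominance]\label{thm:dominance}
Let $\mf N\subseteq\mf N^\ast$, and let $\mf r^\star$ maximize $\mu_{\mf r}$ over $\mc A_{\mf N}$. Then $\mu_{\mf w}\le\mu^\star\le\mu_{\mf r^\star}$ for every $\mf w\in\mc A_{\mf N^\ast}$.
\end{theorem}
\begin{proof}
The three numbers are the maxima of $\mu$ over the nested sets $\{\mf w\}\subseteq\mc A_{\mf N^\ast}\subseteq\mc A_{\mf N}$.
\end{proof}

\section{Transporting Bounds through Structural Equations}\label{sec:transport}
In the example, we fixed the values of the variables and asked which equations hold there. In general, for $\mf C\subseteq\mf V$ and a full assignment $\mf v$, define the event
\[
E_{\mf C}(\mf v)=\bigl\{\mf u:\ f_V(\mf{pa}_V,\mf u_V)=v\ \text{ for every }V\in\mf C\bigr\},
\]
where $v$ and $\mf{pa}_V$ are read from $\mf v$. This event depends on $\mf u$ only through $\mf u_{\mf C}$.

\begin{lemma}\label{lem:event}
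Let $\mf C$ and $\mf X$ be disjoint, with all parents of $\mf C$ in $\mf C\cup\mf X$, and let $\mf v$ extend $\mf x$. Under $do(\mf x)$, the event $\mf C=\mf c$ is $E_{\mf C}(\mf v)$. In particular, taking $\mf X=\mf V\setminus\mf C$ gives $Q[\mf C](\mf v)=P(E_{\mf C}(\mf v))$ for every $\mf C$.
\end{lemma}
\begin{proof}
Given $\mf x$ and $\mf u$, the equations of $\mf C$, read in topological order, express each variable of $\mf C$ in terms of values already determined. They therefore have exactly one solution, which is the value of $\mf C$ under $do(\mf x)$. The event $E_{\mf C}(\mf v)$ says that $\mf c$ is a solution.
\end{proof}

\subsection{Bounding Expected Rewards}
The two observations of the example apply to any pair of nested sets.

\begin{proposition}\label{prop:factor}
In any SCM, for all $\mf C\subseteq\mf C'\subseteq\mf V$ and at every $\mf v$,
\[
0\ \le\ Q[\mf C]-Q[\mf C']\ \le\ 1-\sum_{\mf c}Q[\mf C'].
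\]
\end{proposition}
\begin{proof}
Since $E_{\mf C'}(\mf v)\subseteq E_{\mf C}(\mf v)$, the difference is nonnegative at every $\mf v$ by Lem.~\ref{lem:event}. Hence it is at most its own sum over $\mf c$, which is the right-hand side.
\end{proof}

Now fix an action $\mf x$. Let $\mf Y^+$ be the set of ancestors of $Y$ once the arrows leaving $\mf X$ are deleted. Then $\mf Y^+$ is disjoint from $\mf X$, and all its parents lie in $\mf Y^+\cup\mf X$. Let $\mf C_1,\dots,\mf C_m$ be the c-components of $\mc G[\mf Y^+]$. Below, c-factors are evaluated at $(\mf x,\mf y^+)$, with any remaining variables held at arbitrary values.

\begin{theorem}[Causal bounds]\label{thm:causal}
For each $q=1,\dots,m$, let $i_q$ be a source with $\mf C_q\cap\Delta^{i_q}=\emptyset$, and let $\mf C_q\subseteq\mf C'_q\subseteq\mf V$. Put
\[
L_q=Q^{i_q}[\mf C'_q],\qquad \varepsilon_q=1-\sum_{\mf c_q}L_q .
\]
Then
\begin{equation}\label{eq:bounds}
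\ell_{\mf x}\triangleq\sum_{\mf y^+}y\prod_{q=1}^mL_q
\ \le\ \mu_{\mf x}\ \le\
\sum_y y\,\min\Bigl\{1,\sum_{\mf y^+\setminus\{y\}}\prod_{q=1}^m(L_q+\varepsilon_q)\Bigr\}\triangleq u_{\mf x}.
\end{equation}
Moreover, for every $0\le k\le m$,
\begin{equation}\label{eq:middle}
\mu_{\mf x}=\sum_{\mf y^+}y\prod_{q\le k}Q^{i_q}[\mf C_q]\prod_{q>k}Q^\ast[\mf C_q].
\end{equation}
\end{theorem}
\begin{proof}
By Lem.~\ref{lem:event}, the event $\mf Y^+=\mf y^+$ under $do(\mf x)$ is $E_{\mf C_1}\cap\dots\cap E_{\mf C_m}$. By (A1), each $E_{\mf C_q}$ is independent of the intersection of the later ones. By (A2), it has the same probability in the target as in source $i_q$. Together with Prop.~\ref{prop:factor} in that source, this gives
\begin{equation}\label{eq:key}
P^\ast_{\mf x}(\mf y^+)=\prod_{q=1}^mQ^\ast[\mf C_q],
\qquad
0\le L_q\le Q^{i_q}[\mf C_q]=Q^\ast[\mf C_q]\le L_q+\varepsilon_q .
\end{equation}
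The equalities yield \eqref{eq:middle}. For \eqref{eq:bounds}, multiply the inequalities over $q$ and sum over $\mf y^+\setminus\{y\}$. This bounds $P^\ast_{\mf x}(y)$ on both sides, and $P^\ast_{\mf x}(y)\le1$ as well. Finally, multiply by $y\ge0$ and sum over $y$.
\end{proof}

\paragraph{The original statement.}
Theorem~2 of \citet{park2025} assumes that the first $k$ factors are transportable. For each $q>k$, it assumes an ancestral c-component $\mf C'_q\supseteq\mf C_q$ whose c-factor is computable in a source with no discrepancy on $\mf C_q$. Use these sets for $q>k$, and take $\mf C'_q=\mf C_q$ for $q\le k$, so that $\varepsilon_q=0$ there. Then $\ell_{\mf x}$, the right-hand side of \eqref{eq:middle}, and $u_{\mf x}$ are precisely the three terms of their inequality. The endpoints are computable from the data because, by their hypothesis, every $L_q$ is. App.~\ref{app:compute} derives the usual formula for $L_q$, although the theorem does not need it.

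The inequalities in \eqref{eq:key} hold separately for each $q$ and each $\mf y^+$, and $Q^\ast[\mf C_q]$ does not depend on variables outside $\mf X\cup\mf Y^+$. One may therefore optimize over the source, the set $\mf C'_q$ and the values of those variables, factor by factor and separately for the two endpoints.

\paragraph{Comparison of the proofs.}
The original proof takes the product formula from the theory of c-components \citep{tian2002}, and the equality $Q^\ast=Q^i$ from a joint model with selection variables. It then distinguishes two cases, according to whether $\mf C$ is ancestral. The first uses a marginalization lemma. The second expands $Q[\mf C]$ into joint probabilities of counterfactuals under two different interventions. It applies the consistency rule of \citet{correa2025} in one calculation for the lower bound and in another for the upper bound.

Here the first two facts are read off the events $E_{\mf C}$. The case distinction and the marginalization lemma disappear, and both counterfactual calculations are replaced by the two sentences proving Prop.~\ref{prop:factor}. In particular, the upper bound needs no causal argument of its own: it follows from the lower bound because probabilities sum to one.

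This last observation can also be applied after the factors have been multiplied.

\begin{corollary}\label{cor:mass}
Let $Y$ take values in $[a,b]$, of either sign, and put $\eta=1-\sum_{\mf y^+}\prod_qL_q$. Then $\ell_{\mf x}+a\eta\le\mu_{\mf x}\le\ell_{\mf x}+b\eta$.
\end{corollary}
\begin{proof}
By \eqref{eq:key}, which does not use the sign of $Y$, the differences $P^\ast_{\mf x}(\mf y^+)-\prod_qL_q$ are nonnegative. Their sum is $\eta$, and their sum weighted by $y$ is $\mu_{\mf x}-\ell_{\mf x}$.
\end{proof}

In the two-clinic example $\eta=0.2$, so the interval $[0.4,0.8]$ narrows to $[0.4,0.6]$, the natural bound of \citet{manski1990}.

\subsection{Regret with Transported Bounds}
We recall the algorithm \textsc{trUCB} of \citet{park2025}. For each constraint $\mf N$, let $\mc I_{\mf N}\subseteq\mc A_{\mf N}$ be any set containing a maximizer of $\mu$ over $\mc A_{\mf N}$. Park and Lee use the actions on possibly-optimal minimal intervention sets, which have this property in every SCM compatible with $\mc G$ \citep{lee2018,lee2019}. Each action receives an interval $[\ell_{\mf x},u_{\mf x}]$ from Thm.~\ref{thm:causal}, or $[0,\infty)$ if none is computable.

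\paragraph{Pruning.}
Let $\ell^\star$ be the largest $\ell_{\mf w}$ over a chosen subset of $\mc A_{\mf N^\ast}$. Let $u^\star$ be the smallest value of $\max_{\mf r\in\mc I_{\mf N}}u_{\mf r}$ over a chosen family of sets $\mf N\subseteq\mf N^\ast$. For all such choices, Thm.~\ref{thm:dominance} gives $\ell^\star\le\mu^\star\le u^\star$. For each $\mf x\in\mc I_{\mf N^\ast}$, the algorithm replaces $u_{\mf x}$ by $\min\{u_{\mf x},u^\star\}$, and it keeps the set $\mc I=\{\mf x\in\mc I_{\mf N^\ast}:u_{\mf x}\ge\ell^\star\}$. Every interval still contains its mean, so $\mc I$ contains an optimal action $\mf x^\star$.

\paragraph{Clipping.}
Let $\hat\mu_{\mf x,j}$ be the average of the first $j$ terms of the i.i.d.\ reward sequence of $\mf x$. If $\mf x$ has been played $j$ times before round $t$, set $U_{\mf x}(t)=\hat\mu_{\mf x,j}+\sqrt{2\ln(t)/j}$, or $+\infty$ when $j=0$. The algorithm plays an action of $\mc I$ that maximizes $\bar U_{\mf x}(t)=\min\{\max\{U_{\mf x}(t),\ell_{\mf x}\},u_{\mf x}\}$, with ties broken arbitrarily.

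\begin{proposition}[Regret bound]\label{prop:regret}
If $Y\in[0,1]$, then for every $T\ge1$,
\[
R_T\ \le\ 8\sum_{\mf x\in\mc I:\ \Delta_{\mf x}>0,\ u_{\mf x}\ge\mu^\star}\frac{\ln T}{\Delta_{\mf x}}\ +\ 2\sum_{\mf x\in\mc I}\Delta_{\mf x}.
\]
\end{proposition}

This is the bound of \citet{park2025} with $2$ in place of $1+\pi^2/3$. The proof is in App.~\ref{app:regret}.

\section{Conclusion}
We proved the causal bounds theorem by reading each c-factor as the probability that certain equations hold. Independence and invariance then apply directly to events. An inclusion of events gives the lower bound, and normalization turns it into the upper bound. Graphical conditions on the bounding sets matter only for computing the endpoints from data.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Identification.}
C-factors and their product formula are due to \citet{tian2002}, who write a c-factor as an average, over the hidden variables, of a product with one term per mechanism. Lem.~\ref{lem:event} is this familiar representation stated for events. The formula in App.~\ref{app:compute} also comes from their theory.

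\paragraph{Partial identification.}
The inequality in Prop.~\ref{prop:factor} is the natural bound of \citet{robins1989} and \citet{manski1990} in the model obtained by intervening on $\mf V\setminus\mf C'$. For a binary outcome, the passage from the lower to the upper bound is visible in the classical form $P(x,y)\le P_x(y)\le1-P(x,y')$ \citep{tian2000}. \citet{zhang2020} bounded a c-factor in terms of the c-factor of a larger set, and \citet{bellot2024} extended this to Markov equivalence classes. The monotonicity behind our lower bound is present in that work. The upper bounds there proceed by removing the last variable, or block of variables, in a topological order.

\paragraph{Transportability.}
Transporting one c-factor at a time from several sources is the method of \citet{lee2020}. The closest work to ours is \citet{park2025}, who combined it with factor bounds to obtain the theorem proved here. They later included a revised treatment in a longer report \citep[Sec.~5]{park2026}.

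\paragraph{Bandits with causal bounds.}
Clipping an index at a causal bound goes back to \citet{zhang2017}; see \citet{bareinboim2026} for a recent account. Our regret proof is the counting argument of \citet{auer2002}, with both indices compared to the optimal mean as in \citet{lattimore2020}.

\section{Computing the Source Factors}\label{app:compute}
We work in one source and omit its superscript. Suppose that an experiment on a set $\mf Z$ disjoint from $\mf C$ is available, and that $P_{\mf z}$ is positive on $\Omega_{\mf V\setminus\mf Z}$. Let $V_1,V_2,\dots$ list $\mf V\setminus\mf Z$ in topological order.

\begin{proposition}
Let $\mf D$ be a c-component of $\mc G[\mf V\setminus\mf Z]$ containing $\mf C$, and let $\mf C'$ be the set of ancestors of $\mf C$ in $\mc G[\mf D]$. Then
\[
Q[\mf C']=\sum_{\mf d\setminus\mf c'}\ \prod_{j:\,V_j\in\mf D}P_{\mf z}(v_j\mid v_1,\dots,v_{j-1}).
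\]
\end{proposition}
\begin{proof}
Put $\mf H_j=\{V_1,\dots,V_j\}$. Lem.~\ref{lem:event} and (A1) give
\[
P_{\mf z}(v_1,\dots,v_j)=P(E_{\mf H_j})=Q[\mf H_j\cap\mf D]\,Q[\mf H_j\setminus\mf D].
\]
For $V_j\in\mf D$, the conditional probability in the statement is therefore $Q[\mf H_j\cap\mf D]/Q[\mf H_{j-1}\cap\mf D]$, and the product telescopes to $Q[\mf D]=P(E_{\mf C'}\cap E_{\mf D\setminus\mf C'})$. Now let $\mf d\setminus\mf c'$ vary. The event $E_{\mf C'}$ stays fixed, because $\mf C'$ has no parent in $\mf D\setminus\mf C'$. The events $E_{\mf D\setminus\mf C'}$ partition the exogenous space, by Lem.~\ref{lem:event}. The sum is thus $P(E_{\mf C'})=Q[\mf C']$.
\end{proof}

\section{Proof of the Regret Bound}\label{app:regret}
We use the inequality of \citet{hoeffding1963}: if $\hat\mu$ is the average of $j$ independent $[0,1]$-valued variables with mean $\mu$, and $h\ge0$, then each of $P(\hat\mu\ge\mu+h)$ and $P(\hat\mu\le\mu-h)$ is at most $e^{-2jh^2}$.

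\begin{proof}[Proof of Prop.~\ref{prop:regret}]
Fix $\mf x\in\mc I$ with $\Delta_{\mf x}>0$. Call round $t$ \textit{bad} if, for some $1\le j<t$,
\[
\hat\mu_{\mf x^\star,j}\le\mu^\star-\sqrt{2\ln(t)/j}
\qquad\text{or}\qquad
\hat\mu_{\mf x,j}\ge\mu_{\mf x}+\sqrt{2\ln(t)/j}.
\]
Each of these events has probability at most $t^{-4}$. The expected number of bad rounds is therefore at most $\sum_{t\ge2}2t^{-3}\le1$.

Suppose $\mf x$ is played in a round $t\le T$ that is not bad, after $j$ earlier plays. Both $U_{\mf x^\star}(t)$ and $u_{\mf x^\star}$ are at least $\mu^\star$, so $\bar U_{\mf x}(t)\ge\bar U_{\mf x^\star}(t)\ge\mu^\star$. Since $\ell_{\mf x}\le\mu_{\mf x}<\mu^\star$, this forces
\[
u_{\mf x}\ge\mu^\star\qquad\text{and}\qquad U_{\mf x}(t)\ge\mu^\star .
\]
The second inequality implies that $j=0$ or $\Delta_{\mf x}\le2\sqrt{2\ln(t)/j}$, and hence that $j\le8\ln(T)/\Delta_{\mf x}^2$. Different plays of $\mf x$ have different values of $j$, so
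\[
\mathbb E N_T(\mf x)\le1+\mathbf 1\{u_{\mf x}\ge\mu^\star\}\Bigl(1+\frac{8\ln T}{\Delta_{\mf x}^2}\Bigr).
\]
Multiply by $\Delta_{\mf x}$ and sum over $\mf x$.
\end{proof}

\section{Discussions}\label{app:discussion}

\paragraph{Meaning of the diagrams.}
\citet{park2025} define bidirected edges pair by pair and discrepancies variable by variable. Their proof uses the corresponding properties of sets, (A1) and (A2), when it factorizes the reward and equates $Q^\ast[\mf C]$ with $Q^i[\mf C]$. In the usual formulation with mutually independent exogenous variables, the two readings coincide.

In general, the reading for sets is required. Let $U_1,U_2$ be independent fair bits and $U_3=U_1\oplus U_2$. The model $A\gets U_1$, $B\gets U_2$, $Y\gets A\oplus B\oplus U_3$ has pairwise independent noises and $Y=0$, while the product formula would give mean $1/2$. Likewise, take $A\gets U$ and $Y\gets A\oplus U'$ for a fair bit $U$, with $U'=U$ in the target and $U'=1-U$ in the source. The functions and the individual noise laws agree, yet $Y=0$ in the target and $Y=1$ in the source.

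\paragraph{Sign of the reward.}
Nonnegativity is implicit in \citet{park2025}, where the default interval is $[0,\infty)$. It cannot be dropped from \eqref{eq:bounds}: replacing the reward of the two-clinic example by the constant $-1$ would give $\ell_{\mf x}=-0.8>\mu_{\mf x}$. Cor.~\ref{cor:mass} covers rewards of either sign.

\section{Limitations}

\paragraph{Scope of the bounds.}
As in the original theorem, the diagram and the source distributions are taken as known. The interval \eqref{eq:bounds} need not be tight, as the example after Cor.~\ref{cor:mass} shows.

\paragraph{Scope of the comparison.}
The step-by-step comparison in Sec.~\ref{sec:transport} is with the proof in \citet{park2025}. We have not examined the revised proofs in \citet{park2026}, and we claim no priority for any simplification or correction that also appears there.

\end{document}
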